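# SCALARIZATION OF CODERIVATIVES BEYOND ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Mordukhovich and Shao proved that the sequential coderivative of a strictly Lipschitzian mapping defined on an Asplund space equals the subdifferential of its scalarization. We determine all the Banach spaces on which this formula holds. They are the spaces whose duals contain no weak-star null sequence of uniformly nondentable weak-star compact convex sets. A separable space is of this kind only if it is Asplund. However, the class also contains $L^\infty[0,1]$ and every von Neumann algebra, and it is stable under quotients and extensions. The same class is characterized by the subdifferential chain rule for strictly Lipschitzian mappings into Asplund spaces and Lipschitz outer functions. It is also characterized by the sum rule in which one summand is Lipschitz and has a fragmented Clarke subdifferential at the reference point.

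## 1. INTRODUCTION

Sequential weak-star limits of Fréchet $\varepsilon$-normals and $\varepsilon$-subgradients make sense in every Banach space, but their calculus depends on the geometry of the space. Mordukhovich and Shao [18] built this calculus in *Asplund spaces*, and for much of it the setting cannot be enlarged. The extremal principle, the sum rule, and the nonemptiness of the subdifferential of Lipschitz functions each characterize the Asplund property; see [9, 17, 19].

One result of [18] is not on this list. It is the *scalarization formula*

$$(1.1)\qquad D^*\Phi(\bar x)(y^*)=\partial\langle y^*,\Phi\rangle(\bar x)\quad\forall y^*\in Y^*,$$

proved in [18, Theorem 5.2] for strictly Lipschitzian mappings $\Phi$ from an Asplund space $X$ into any Banach space $Y$. It is the source of the subdifferential chain rule in that paper. Later versions weaken the assumption on $\Phi$ [17, Theorem 3.28] or add directions [16, Theorem 3.6], while $X$ remains Asplund. The general Banach space formulas of [13] and [17, Theorem 1.90] concern other coderivatives, and the calculus of [7] in Asplund generated spaces uses a modified subdifferential.

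This paper is concerned with the following question, which does not seem to have been considered: *on which spaces $X$ does (1.1) hold?* The proof in [18] uses both the fuzzy sum rule and the weak-star sequential compactness of the dual ball. One might therefore expect another characterization of Asplund spaces. We show that this expectation is correct for separable spaces and wrong in general. The formula holds on $L^\infty[0,1]$, where both of these tools fail.

The exact answer is a class of spaces that we call *asymptotically Asplund*. In the dual of an Asplund space, every bounded set has small weak-star slices. We require small slices only in the limit, along sequences of sets tending weak-star to the origin. The class contains all von Neumann algebras and the Hölder spaces on an interval, but neither $L^1[0,1]$ nor $C[0,1]$. It contains $\ell^\infty(\ell^2)$ but not $\ell^2(\ell^\infty)$. Outside the class, (1.1) fails for some strictly Lipschitzian mapping into *each* infinite dimensional space $Y$.

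The paper is arranged as follows. Section 2 contains the definitions and equivalent descriptions of the class. In Section 3 we prove a fuzzy composition rule in arbitrary Banach spaces, with an error measured by slices. Section 4 answers the question above. In Section 5 we obtain sum and chain rules and show that they characterize the same spaces. Section 6 deals with examples and permanence properties.

All spaces are real Banach spaces; a complex space is regarded as a real one. We write $B$ and $B^*$ for the closed unit balls of a space and its dual, and $B_r(x):=x+rB$. The symbols $\operatorname{co}$ and $\operatorname{cl}^*$ denote the convex hull and the weak-star closure. *Open and compact subsets of a dual space are understood in the weak-star topology, while diameters and distances refer to the norm.* Functions take values in $(-\infty,\infty]$, and l.s.c. means lower semicontinuous. The notation $x\xrightarrow{f}\bar x$ means that $x\to\bar x$ and $f(x)\to f(\bar x)$.

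## 2. BASIC DEFINITIONS AND GEOMETRIC PRELIMINARIES

We use the constructions of [18, Section 2] in their general Banach space form. For $f$ finite at $x$ and $\varepsilon\ge0$, let

$$\tilde\partial_\varepsilon f(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{u\to x}\frac{f(u)-f(x)-\langle x^*,u-x\rangle}{\|u-x\|}\ge-\varepsilon\Big\}.$$

If $f$ is l.s.c. around $\bar x\in\operatorname{dom}f$, the *subdifferential* $\partial f(\bar x)$ consists of the weak-star limits of sequences $x_k^*\in\tilde\partial_{\varepsilon_k}f(x_k)$ with $x_k\xrightarrow{f}\bar x$ and $\varepsilon_k\to0$. Applied to the indicator function of a locally closed set $\Omega$, these constructions give the $\varepsilon$-normals $\hat N_\varepsilon(x;\Omega)$ and the *normal cone* $N(\bar x;\Omega)$. One has $x^*\in\partial f(\bar x)$ if and only if $(x^*,-1)\in N((\bar x,f(\bar x));\operatorname{epi}f)$. Replacing $-1$ by $0$ defines the *singular subdifferential* $\partial^\infty f(\bar x)$.

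The *coderivative* of $\Phi:X\to Y$ is

$$D^*\Phi(\bar x)(y^*):=\{x^*\mid(x^*,-y^*)\in N((\bar x,\Phi(\bar x));\operatorname{gph}\Phi)\}.$$

When $\Phi$ is Lipschitz continuous around $\bar x$, distances on its graph are comparable to distances in $X$. Hence $x^*\in D^*\Phi(\bar x)(y^*)$ if and only if there are sequences with

$$(2.1)\qquad x_k\to\bar x,\quad\varepsilon_k\to0,\quad x_k^*\xrightarrow{w^*}x^*,\quad y_k^*\xrightarrow{w^*}y^*,\quad x_k^*\in\tilde\partial_{\varepsilon_k}\langle y_k^*,\Phi\rangle(x_k).$$

**2.1. Definition** ([18, Definition 5.1], [17, Definition 3.25]). Let $\Phi$ be Lipschitz continuous around $\bar x$. Consider all the sequences

$$\Delta_k:=t_k^{-1}[\Phi(x_k+t_kv)-\Phi(x_k)]\quad\text{with } v\in X,\ x_k\to\bar x,\ 0<t_k\to0.$$

The mapping $\Phi$ is *strictly Lipschitzian* at $\bar x$ if each of them has a norm convergent subsequence. It is *$w^*$-strictly Lipschitzian* at $\bar x$ if each of them satisfies $\langle y_k^*,\Delta_k\rangle\to0$ whenever $y_k^*\xrightarrow{w^*}0$.

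The first property implies the second. We call $\Phi$ *flat* at $\bar x$ if all these sequences tend to zero in norm.

For a nonempty bounded set $A\subset X^*$, put $\sigma_A(v):=\sup_{q\in A}\langle q,v\rangle$. A *slice* of $A$ is a set

$$\{q\in A\mid\langle q,e\rangle>\sigma_A(e)-\alpha\},\qquad e\in X,\ \alpha>0.$$

We denote by $\operatorname{dent}A$ the infimum of the diameters of these slices. A sequence of nonempty bounded sets $A_k$ is *weak-star null* if $\sigma_{A_k}(v)\to0$ for every $v\in X$. Such a sequence is uniformly bounded. It remains weak-star null when we pass to nonempty subsets or to weak-star closed convex hulls.

**2.2. Definition.** A Banach space $X$ is *asymptotically Asplund* if $\operatorname{dent}C_k\to0$ for every weak-star null sequence of compact convex sets $C_k\subset X^*$.

This property is invariant under isomorphisms. Asplund spaces have it, since $X$ is Asplund if and only if $\operatorname{dent}C=0$ for every nonempty compact convex $C\subset X^*$; see [21, 23].

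Given $\varepsilon>0$, call a nonempty compact set $K\subset X^*$ *$\varepsilon$-rough* if all its nonempty relatively open subsets have diameter at least $\varepsilon$. A compact set is *fragmented* if it contains no $\varepsilon$-rough set for any $\varepsilon>0$. Weakly compact sets and norm separable compact sets are fragmented, as are all compact sets in the dual of an Asplund space [20, 21]. The next lemma records an argument of Namioka and Phelps [21] with its constants.

**2.3. Lemma.** (i) *If $K$ is $\varepsilon$-rough, then $\operatorname{dent}(\operatorname{cl}^*\operatorname{co}K)\ge\varepsilon$, and $\operatorname{cl}^*(K\cap V)$ is $\varepsilon$-rough for every open set $V$ meeting $K$.*

(ii) *Every compact convex set $C$ with $\operatorname{dent}C\ge\varepsilon$ contains an $\varepsilon$-rough set.*

*Proof.* Each slice of $\operatorname{cl}^*\operatorname{co}K$ contains a nonempty relatively open subset of $K$. So does each nonempty relatively open subset of $\operatorname{cl}^*(K\cap V)$. This gives (i).

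For (ii), let $K$ be the weak-star closure of the set of extreme points of $C$. Suppose that an open set $V$ meets $K$ in a set of diameter less than $\varepsilon$. Then $C_0:=\operatorname{cl}^*\operatorname{co}(K\cap V)$ has diameter less than $\varepsilon$, so $C_0\ne C$ and $K\not\subset V$. With $C_1:=\operatorname{cl}^*\operatorname{co}(K\setminus V)$ we have $C=\operatorname{co}(C_0\cup C_1)$.

The set $V$ contains an extreme point $q$ of $C$, and $q\notin C_1$ by Milman's theorem. Thus for $0<r<1$ the compact convex set

$$\{(1-\lambda)q_0+\lambda q_1\mid q_i\in C_i,\ r\le\lambda\le1\}$$

does not contain $q$. By separation, it misses a slice of $C$. This slice has diameter at most $\operatorname{diam}C_0+2r\operatorname{diam}C$, which is less than $\varepsilon$ for small $r$. The contradiction shows that $K$ is $\varepsilon$-rough. $\square$

**2.4. Proposition.** *The following are equivalent:*

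(a) *$X$ is asymptotically Asplund.*

(b) *For no $\varepsilon>0$ is there a weak-star null sequence of $\varepsilon$-rough sets in $X^*$.*

(c) *For no $\varepsilon>0$ is there an $\varepsilon$-rough set in $X^*$ with a relative $G_\delta$ point.*

*Proof.* Lemma 2.3 gives (a)$\iff$(b). A $G_\delta$ point $q$ of a compact set $K$ has a decreasing countable base of relative neighborhoods $K\cap V_k$, with $V_k$ open. The sequence $\operatorname{cl}^*(K\cap V_k)-q$ is then weak-star null, so (b) implies (c).

Conversely, let $\{K_k\}$ violate (b). By Lemma 2.3(i) we may shrink these sets so that $0\notin K_k$. Then $\{0\}\cup\bigcup_kK_k$ is compact and $\varepsilon$-rough, and $0$ is a $G_\delta$ point of it. $\square$

The origin in Definition 2.2 can be replaced by any fragmented convex set.

**2.5. Lemma.** *Let $W$ and $C_k$ be nonempty compact convex subsets of $X^*$. Assume that $W$ is fragmented and that $\limsup_k\sigma_{C_k}(v)\le\sigma_W(v)$ for all $v\in X$. Then every sequence $q_k\in C_k$ has a weak-star convergent subsequence. If $X$ is asymptotically Asplund, then also $\operatorname{dent}C_k\to0$.*

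*Proof.* The sets $C_k$ are uniformly bounded by the Banach–Steinhaus theorem. Take any nonempty sets $A_k\subset C_k$. We construct decreasing infinite sets $M_j\subset\mathbf N$ and decreasing open sets $V_j$ such that $A_k\cap V_j\ne\emptyset$ for $k\in M_j$. Each set

$$L_j:=\bigcap_{n=1}^\infty\operatorname{cl}^*\bigcup_{k\in M_j,\ k\ge n}(A_k\cap V_j)$$

is then a nonempty compact subset of $W$.

Start with $M_0=\mathbf N$ and $V_0=X^*$. Since $W$ is fragmented, there is an open set $U$ meeting $L_{j-1}$ with $\operatorname{diam}(L_{j-1}\cap\operatorname{cl}^*U)<1/j$. Put

$$V_j:=V_{j-1}\cap U,\qquad M_j:=\{k\in M_{j-1}\mid A_k\cap V_j\ne\emptyset\}.$$

Then $M_j$ is infinite and $L_j\subset L_{j-1}\cap\operatorname{cl}^*U$. Hence $\bigcap_jL_j$ is a single point $q$.

Choose $k_1<k_2<\cdots$ with $k_j\in M_j$. Every sequence selected from the sets $A_{k_j}\cap V_j$ is bounded and has $q$ as its only cluster point. Therefore the sequence $(A_{k_j}\cap V_j)-q$ is weak-star null.

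Taking $A_k=\{q_k\}$ proves the first assertion. If the second fails, we may assume that $\operatorname{dent}C_k\ge\varepsilon>0$ for all $k$ and take $A_k$ to be $\varepsilon$-rough. The sets $\operatorname{cl}^*(A_{k_j}\cap V_j)-q$ then contradict Proposition 2.4(b). $\square$

## 3. A FUZZY COMPOSITION RULE IN BANACH SPACES

In this section the spaces are arbitrary. For $\psi$ Lipschitz continuous on a nonempty open convex set $U\subset Y$, consider the function

$$v\mapsto\sup\{t^{-1}[\psi(y+tv)-\psi(y)]\mid t>0,\ y\in U,\ y+tv\in U\}.$$

It is positively homogeneous and bounded on $B$. It is also subadditive, because a segment in direction $v+w$ can be replaced by a staircase in $U$ with short steps in directions $v$ and $w$. Thus it is the support function of a nonempty compact convex set $G(\psi,U)\subset Y^*$, and

$$(3.1)\qquad\psi(y')-\psi(y)\le\sigma_{G(\psi,U)}(y'-y)\quad\forall y,y'\in U.$$

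Let $\partial_C$ and $\psi^\circ$ denote Clarke's subdifferential and directional derivative [2]. If $\psi$ is Lipschitz continuous around $\bar y$, and $U_k$ are open balls whose centers tend to $\bar y$ and whose radii tend to zero, then

$$(3.2)\qquad\limsup_k\sigma_{G(\psi,U_k)}(v)\le\psi^\circ(\bar y;v)=\sigma_{\partial_C\psi(\bar y)}(v)\quad\forall v\in Y.$$

We also recall that $\partial\psi(\bar y)\subset\partial_C\psi(\bar y)$ in every Banach space [18, (8.18)].

**3.1. Lemma.** *Let $m$ be Lipschitz continuous on a nonempty open convex set $U\subset Y$, let $C:=G(m,U)$, and let $\gamma>\operatorname{dent}C$. Then $C\cap\tilde\partial_\gamma m(w)\ne\emptyset$ for some $w\in U$.*

*Proof.* Take a slice $S$ of $C$, determined by $e$ and $\alpha$, with diameter $\gamma_0<\gamma$. Pick $q\in C$ with $\langle q,e\rangle=\sigma_C(e)$, and $\rho>0$ with $\rho\operatorname{diam}C<\alpha$. If $\|h\|\le\rho$, any maximizer $q'$ of $\langle\cdot,e-h\rangle$ on $C$ satisfies $\langle q',e\rangle\ge\langle q,e\rangle+\langle q'-q,h\rangle$ and so belongs to $S$. Consequently,

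$$(3.3)\qquad\sigma_C(e-h)\le\sigma_C(e)-\langle q,h\rangle+\gamma_0\|h\|\quad\text{for }\|h\|\le\rho.$$

Put $\beta:=\rho(\gamma-\gamma_0)$. Some difference quotient of $m$ in direction $e$ exceeds $\sigma_C(e)-\beta$. By Lebesgue's theorem on the corresponding segment, there is $w\in U$ where the derivative of $m$ along $e$ exists and exceeds $\sigma_C(e)-\beta$. For small $h\ne0$ and $t:=\|h\|/\rho$, relations (3.1) and (3.3) give

$$\begin{aligned}m(w+h)&\ge m(w+te)-t\sigma_C(e-h/t)\\&\ge m(w)-t\beta+\langle q,h\rangle-\gamma_0\|h\|=m(w)+\langle q,h\rangle-\gamma\|h\|.\end{aligned}$$

Thus $q\in\tilde\partial_\gamma m(w)$. $\square$

**3.2. Theorem.** *Let $f$ be l.s.c. around $x_0\in\operatorname{dom}f$, let $\Phi:X\to Y$ be Lipschitz continuous around $x_0$ with modulus $l$, and let $\psi$ be Lipschitz continuous on an open convex neighborhood $U$ of $\Phi(x_0)$. Suppose that $x^*\in\tilde\partial_\varepsilon(f+\psi\circ\Phi)(x_0)$ and $\eta>0$.*

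*Then there are a compact convex set $C\subset G(\psi,U)$ and points $q\in C$, $y\in U$, $u\in B_\eta(x_0)$ such that $|f(u)-f(x_0)|\le\eta$ and*

$$(3.4)\qquad q\in\tilde\partial_\gamma\psi(y),\qquad x^*\in\tilde\partial_{\varepsilon+3\eta+l\gamma}(f+\langle q,\Phi\rangle)(u),$$

*where $\gamma:=\operatorname{dent}C+3\eta$.*

*Proof.* We may assume that $x_0=0$ and $f(0)=\psi(\Phi(0))=0$. Let $L$ be a Lipschitz modulus of $\psi$, and put

$$F(x,w):=f(x)-\langle x^*,x\rangle+(\varepsilon+2\eta)\|x\|+\psi(\Phi(x)+w).$$

Choose $r\in(0,\eta]$ such that $\Phi(rB)+rB\subset U$ and, on $rB$, the function $f$ is l.s.c., $\Phi$ has modulus $l$, and $F(x,0)\ge\eta\|x\|$. On $rB\times rB$ we then have

$$(3.5)\qquad F(x,w)\ge\eta\|x\|-L\|w\|,\qquad F(0,w)\le L\|w\|.$$

If $\|w\|\le\rho<r$ and $F(x,w)\le(L+1)\rho$, then (3.5) gives $\eta\|x\|\le(2L+1)\rho$ and $|F(x,w)|\le(L+1)\rho$. Moreover,

$$|f(x)-F(x,w)|\le(\|x^*\|+\varepsilon+2\eta+Ll)\|x\|+L\rho.$$

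Hence we can fix $\rho\in(0,r)$ so small that, for $x\in rB$,

$$(3.6)\qquad[\,\|w\|\le\rho,\ F(x,w)\le(L+1)\rho\,]\implies[\,\|x\|<r,\ |f(x)|\le\eta\,].$$

On $O:=\operatorname{int}\rho B$ consider the marginal function $m(w):=\inf_{x\in rB}F(x,w)$. By (3.5), $|m|\le L\rho$. By (3.1),

$$m(w')-m(w)\le\sigma_{G(\psi,U)}(w'-w).$$

Thus $m$ is Lipschitz continuous and $C:=G(m,O)\subset G(\psi,U)$. Lemma 3.1 provides $w_0\in O$ and $q\in C\cap\tilde\partial_{\gamma-2\eta}m(w_0)$. So there is a ball $B_s(w_0)\subset O$ such that the l.s.c. function

$$H(x,w):=F(x,w)-\langle q,w-w_0\rangle+(\gamma-\eta)\|w-w_0\|$$

has infimum $m(w_0)=\inf_{x\in rB}H(x,w_0)$ on $rB\times B_s(w_0)$.

Take $\tau\in(0,s)$ with $\tau(\eta+\|q\|)\le\rho$, and $x_1\in rB$ with $H(x_1,w_0)<m(w_0)+\tau\eta$. Ekeland's principle [5] gives a point $(u,w)$ with $\|w-w_0\|\le\tau$ and $H(u,w)\le H(x_1,w_0)$ such that

$$(3.7)\qquad H(x,w')\ge H(u,w)-\eta(\|x-u\|+\|w'-w\|)$$

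on $rB\times B_s(w_0)$. Since $F(u,w)\le H(u,w)+\tau\|q\|\le(L+1)\rho$, implication (3.6) applies. In particular, $(u,w)$ is an interior point of $rB\times B_s(w_0)$.

Put $y:=\Phi(u)+w$. Setting $x=u$ in (3.7) gives the first inclusion in (3.4). Next set $w'=y-\Phi(x)$ for $x$ near $u$. The terms containing $\psi$ cancel, and we get

$$f(x)-f(u)+\langle q,\Phi(x)-\Phi(u)\rangle-\langle x^*,x-u\rangle\ge-(\varepsilon+3\eta+l\gamma)\|x-u\|.$$

This is the second inclusion. $\square$

**3.3. Remark.** The use of an almost maximal directional derivative in Lemma 3.1 goes back to Fitzpatrick [10]. Its combination with small slices is standard in the study of $\varepsilon$-differentiability [14]. For the treatment of marginal functions by Ekeland's principle, see Thibault [24]. When $Y=X$ is Asplund and $\Phi$ is the identity, Theorem 3.2 reduces to the known fuzzy sum rule for $\varepsilon$-subgradients; cf. Fabian [6]. What we need below is the explicit dependence of the error on a subset of $G(\psi,U)$.

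## 4. SCALARIZATION FORMULA

We begin with the limiting argument, including an additional summand for use in Section 5.

**4.1. Proposition.** *Let $X$ be asymptotically Asplund, let $f$ be l.s.c. around $\bar x\in\operatorname{dom}f$, and let $\Phi:X\to Y$ be $w^*$-strictly Lipschitzian at $\bar x$. Suppose that*

$$x_k^*\in\tilde\partial_{\varepsilon_k}(f+\langle y_k^*,\Phi\rangle)(x_k),\quad x_k\xrightarrow{f}\bar x,\quad\varepsilon_k\to0,\quad x_k^*\xrightarrow{w^*}x^*,\quad y_k^*\xrightarrow{w^*}y^*.$$

*Then $x^*\in\partial(f+\langle y^*,\Phi\rangle)(\bar x)$.*

*Proof.* Put $f_0:=f+\langle y^*,\Phi\rangle$, $\psi_k:=\langle y_k^*-y^*,\Phi\rangle$, and $U_k:=\operatorname{int}B_{1/k}(x_k)$, considering only large $k$. For $v\ne0$, the number $\sigma_{G(\psi_k,U_k)}(v)$ is within $1/k$ of $\langle y_k^*-y^*,\Delta_k\rangle$ for some sequence $\{\Delta_k\}$ as in Definition 2.1. Hence the sequence $G(\psi_k,U_k)$ is weak-star null.

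Apply Theorem 3.2 to $f_0+\psi_k$ at $x_k$, with the identity as inner mapping and $\eta=1/k$. We obtain $q_k\in C_k\subset G(\psi_k,U_k)$ and $u_k\xrightarrow{f_0}\bar x$ such that

$$x_k^*-q_k\in\tilde\partial_{\delta_k}f_0(u_k),\qquad\delta_k:=\varepsilon_k+6/k+\operatorname{dent}C_k.$$

The sequence $\{C_k\}$ is weak-star null. Therefore $q_k\xrightarrow{w^*}0$ and, by Definition 2.2, $\delta_k\to0$. This yields $x^*\in\partial f_0(\bar x)$. $\square$

The converse requires two constructions.

**4.2. Lemma.** *If $X$ is not asymptotically Asplund, then there is a Lipschitz convex function $p:X\to[0,\infty)$ that vanishes and is flat at $0$, while $\partial(-p)(x)=\emptyset$ for all $x\in X$.*

*Proof.* Take $\varepsilon>0$ and a weak-star null sequence of compact convex sets with $\operatorname{dent}C_k>6\varepsilon$. Define

$$(4.1)\qquad p(x):=\sup_k\,[\sigma_{C_k}(x)-1/k].$$

This function is convex, Lipschitz continuous, and nonnegative, and $p(0)=0$. For fixed $v$ and $n$, the first $n$ terms defining $p(tv)$ are negative when $t>0$ is small. Thus

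$$\limsup_{t\downarrow0}p(tv)/t\le\sup_{k>n}|\sigma_{C_k}(v)|.$$

Letting $n\to\infty$, we see that $p$ has Gâteaux derivative zero at $0$. By convexity, $p^\circ(0;\pm v)=0$ for all $v$, so $p$ is flat at $0$.

Suppose that $-x^*\in\tilde\partial_\varepsilon(-p)(x)$. Then for some $r>0$,

$$p(x+h)\le p(x)+\langle x^*,h\rangle+2\varepsilon r\quad\forall h\in rB.$$

Choose $k$ with $\sigma_{C_k}(x)-1/k>p(x)-\varepsilon r/2$. Every $q$ in the slice of $C_k$ determined by $e=x$ and $\alpha=\varepsilon r/2$ satisfies

$$p(x+h)\ge\langle q,x+h\rangle-1/k>p(x)+\langle q,h\rangle-\varepsilon r.$$

Hence $\|q-x^*\|\le3\varepsilon$ on this slice, contrary to $\operatorname{dent}C_k>6\varepsilon$. So $\tilde\partial_\varepsilon(-p)$ is empty everywhere, and therefore so is $\partial(-p)$. $\square$

**4.3. Lemma.** *Let $E$ and $Z$ be Banach spaces, let $a_k\in E$ satisfy $0<\|a_{k+1}\|\le\|a_k\|/2$, and let $\{z_k\}\subset Z$ be bounded. Let $g_k:E\to\mathbf R$ be uniformly Lipschitz functions with $g_k(a_k)=0$ such that, for every $v\in E$,*

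$$t^{-1}[g_k(x+tv)-g_k(x)]\to0\quad\text{as }k\to\infty,\ x\to0,\ t\downarrow0.$$

*Then there is a Lipschitz mapping $\Theta:E\to Z$, with values in $\bigcup_k\mathbf Rz_k$, that vanishes and is flat at $0$ and equals $g_k(\cdot)z_k$ near $a_k$ for each $k$.*

*Proof.* With $r_k:=\|a_k\|/4$, the balls $B_{r_k}(a_k)$ are pairwise disjoint and do not contain $0$. Put

$$\tau_k(x):=k^{-1}\max\{r_k-\|x-a_k\|,0\},\qquad\theta_k:=\max\{-\tau_k,\min\{g_k,\tau_k\}\},$$

and $\Theta:=\sum_k\theta_kz_k$. The function $\theta_k$ equals $g_k$ near $a_k$, vanishes outside $B_{r_k}(a_k)$, and satisfies

$$|\theta_k(x')-\theta_k(x)|\le\max\{|g_k(x')-g_k(x)|,\ \|x'-x\|/k\}.$$

At most two indices contribute to $\Theta(x')-\Theta(x)$, and they tend to infinity as $x,x'\to0$. Hence $\Theta$ is Lipschitz continuous and flat at $0$. $\square$

Now we can prove the main result.

**4.4. Theorem.** *For a Banach space $X$ the following are equivalent:*

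(a) *$X$ is asymptotically Asplund.*

(b) *Formula (1.1) holds for every Banach space $Y$ and every $\Phi:X\to Y$ that is $w^*$-strictly Lipschitzian at $\bar x$.*

(c) *For some infinite dimensional Banach space $Y$, formula (1.1) holds for every $\Phi:X\to Y$ that is strictly Lipschitzian at $\bar x$.*

(d) *One has $\partial(-p)(\bar x)\ne\emptyset$ whenever $p:X\to\mathbf R$ is convex, continuous, and Gâteaux differentiable at $\bar x$.*

*Proof.* Assume (a). The inclusion "$\supset$" in (1.1) follows from (2.1) with $y_k^*=y^*$. The opposite inclusion is Proposition 4.1 with $f=0$. This proves (b), which implies (c).

To get (d), let $C_k:=G(-p,\operatorname{int}B_{1/k}(\bar x))$ for large $k$. By (3.2), applied to $v$ and $-v$, the sequence $C_k+p'(\bar x)$ is weak-star null. Hence $\operatorname{dent}C_k\to0$, and Lemma 3.1 gives $-p'(\bar x)\in\partial(-p)(\bar x)$.

Now suppose that (a) fails. The function $p$ of Lemma 4.2 violates (d). To disprove (c), let $Y$ be any infinite dimensional Banach space, and choose $y_0\in Y$ and $y_0^*\in Y^*$ with $\langle y_0^*,y_0\rangle=1$. By the Josefson–Nissenzweig theorem [4, Chapter XII], the dual of every infinite dimensional Banach space contains a weak-star null sequence of unit vectors. Applying it to $\ker y_0^*$, we find $y_k^*\in Y^*$ and a bounded sequence $y_k\in\ker y_0^*$ such that

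$$y_k^*\xrightarrow{w^*}0,\qquad\langle y_k^*,y_0\rangle=0,\qquad\langle y_k^*,y_k\rangle=1\quad(k\ge1).$$

Since $\partial(-p)(0)=\emptyset$, the function $p$ does not vanish identically near $0$. So there are $x_k\in X$ with

$$\|x_{k+1}\|\le\|x_k\|/2,\qquad0<p(x_{k+1})\le p(x_k)/2.$$

Let $\Theta$ be given by Lemma 4.3 for $a_k=x_k$, $g_k=p-p(x_k)$, and $z_k=y_k$. The mapping

$$(4.2)\qquad\Phi(x):=-p(x)y_0+\Theta(x)$$

is flat, and hence strictly Lipschitzian, at $0$. It satisfies

$$(4.3)\qquad\langle y_0^*,\Phi\rangle=-p\ \text{ on }X,\qquad\langle y_0^*+y_k^*,\Phi\rangle=-p(x_k)\ \text{ near }x_k.$$

The second relation and (2.1) give $0\in D^*\Phi(0)(y_0^*)$. The first gives $\partial\langle y_0^*,\Phi\rangle(0)=\emptyset$. Thus (c) fails. $\square$

**4.5. Remarks.** (a) For Asplund spaces, assertion (b) is [17, Theorem 3.28], which extends [18, Theorem 5.2]. In that setting the sets in (1.1) are also nonempty. This additional conclusion does not extend to any other space. Indeed, if $\operatorname{dent}C>0$, the second part of the proof of Lemma 4.2 applies with $C_k=C$ and shows that $\partial(-\sigma_C)$ is empty everywhere. A sufficient condition for nonemptiness is given in Corollary 5.3.

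(b) Infinite dimensionality is needed in (c). If $\dim Y<\infty$, then $y_k^*\to y^*$ in norm in (2.1), and (1.1) holds on every $X$.

(c) Deville, Godefroy, Hare, and Zizler [3] characterized the separable spaces on which every everywhere Gâteaux differentiable continuous convex function is densely Fréchet differentiable. Assertion (d) differs in assuming differentiability at a single point.

## 5. SUM RULES AND CHAIN RULES

In asymptotically Asplund spaces, the Asplund assumption in the Lipschitzian sum and chain rules can be replaced by a condition on one Clarke subdifferential at one point. That condition is automatic in Asplund spaces.

**5.1. Theorem.** *Let $X$ and $Y$ be asymptotically Asplund, let $f$ be l.s.c. around $\bar x\in\operatorname{dom}f$, and let $\Phi:X\to Y$ be $w^*$-strictly Lipschitzian at $\bar x$. Assume that $\psi$ is Lipschitz continuous around $\bar y:=\Phi(\bar x)$ and that $\partial_C\psi(\bar y)$ is fragmented. Then*

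$$\partial(f+\psi\circ\Phi)(\bar x)\subset\bigcup_{y^*\in\partial\psi(\bar y)}\partial(f+\langle y^*,\Phi\rangle)(\bar x).$$

*Proof.* Given $x^*$ in the left-hand side, take $x_k^*\in\tilde\partial_{\varepsilon_k}(f+\psi\circ\Phi)(x_k)$ with $x_k\xrightarrow{f}\bar x$, $\varepsilon_k\to0$, and $x_k^*\xrightarrow{w^*}x^*$. Apply Theorem 3.2 with $\eta=1/k$ and $U_k=\operatorname{int}B_{1/k}(\Phi(x_k))$. It yields $q_k\in C_k\subset G(\psi,U_k)$, $y_k\to\bar y$, and $u_k\xrightarrow{f}\bar x$ such that

$$(5.1)\qquad q_k\in\tilde\partial_{\gamma_k}\psi(y_k),\qquad x_k^*\in\tilde\partial_{\varepsilon_k+3/k+l\gamma_k}(f+\langle q_k,\Phi\rangle)(u_k),$$

where $\gamma_k=\operatorname{dent}C_k+3/k$. By (3.2) and Lemma 2.5, $\gamma_k\to0$ and a subsequence of $\{q_k\}$ converges weak-star to some $y^*$. The first inclusion in (5.1) gives $y^*\in\partial\psi(\bar y)$. Proposition 4.1, applied to the second, completes the proof. $\square$

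**5.2. Corollary.** *Each of the following holds if and only if $X$ is asymptotically Asplund.*

(i) *Whenever $f$ is l.s.c. around $\bar x\in\operatorname{dom}f$, $\psi$ is Lipschitz continuous around $\bar x$, and $\partial_C\psi(\bar x)$ is fragmented, one has*

$$\partial(f+\psi)(\bar x)\subset\partial f(\bar x)+\partial\psi(\bar x).$$

(ii) *Whenever $Y$ is Asplund, $\Phi:X\to Y$ is strictly Lipschitzian at $\bar x$, and $\psi$ is Lipschitz continuous around $\Phi(\bar x)$, one has*

$$\partial(\psi\circ\Phi)(\bar x)\subset\bigcup_{y^*\in\partial\psi(\Phi(\bar x))}\partial\langle y^*,\Phi\rangle(\bar x).$$

*Proof.* In an asymptotically Asplund space, both rules are special cases of Theorem 5.1. Suppose that $X$ is not such a space. Then (i) fails at $0$ for $f=p$ and $\psi=-p$, with $p$ from Lemma 4.2.

For (ii), take the mapping (4.2) with $Y=\ell^2$. Apply Lemma 4.3 on $Y$ with

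$$a_k=\Phi(x_k)=-p(x_k)y_0,\qquad g_k=y_k^*,\qquad z_k=1\in\mathbf R.$$

We get a Lipschitz function $\theta$ that is flat at $0$ and equals $y_k^*$ near $\Phi(x_k)$. For $\psi:=y_0^*+\theta$ one has $\partial\psi(0)\subset\partial_C\psi(0)=\{y_0^*\}$. By (4.3), the union in (ii) at $\bar x=0$ is empty, while $\psi\circ\Phi$ is constant near each $x_k$. The latter implies $0\in\partial(\psi\circ\Phi)(0)$. $\square$

**5.3. Corollary.** *Let $X$ be asymptotically Asplund, let $\psi$ be Lipschitz continuous around $\bar x$, and let $\partial_C\psi(\bar x)$ be fragmented. Then $\partial_C\psi(\bar x)=\operatorname{cl}^*\operatorname{co}\partial\psi(\bar x)$. In particular, $\partial\psi(\bar x)\ne\emptyset$.*

*Proof.* Fix $v\ne0$. By Lebesgue's theorem, there are $x_k\to\bar x$ where $\psi$ has derivatives $c_k$ along $v$ with $\liminf_kc_k\ge\psi^\circ(\bar x;v)$. Let $f_k$ be the indicator function of the line $x_k+\mathbf Rv$, and choose $x_k^*$ with $\langle x_k^*,v\rangle=c_k$. Then $x_k^*\in\tilde\partial_0(f_k+\psi)(x_k)$.

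Use Theorem 3.2 and Lemma 2.5 as in the proof of Theorem 5.1, with the identity as inner mapping. Along a subsequence we obtain $q_k\xrightarrow{w^*}q\in\partial\psi(\bar x)$ and $x_k^*-q_k\in\tilde\partial_{\delta_k}f_k(u_k)$ with $\delta_k\to0$. The last inclusion means that $|c_k-\langle q_k,v\rangle|\le\delta_k\|v\|$. Hence $\langle q,v\rangle\ge\psi^\circ(\bar x;v)$, and the result follows by separation. $\square$

Next we allow non-Lipschitzian outer functions. A set $\Lambda\subset Y$ is *sequentially normally compact* (SNC) at $\bar y\in\Lambda$ if every weak-star null sequence $y_k^*\in\hat N_{\varepsilon_k}(y_k;\Lambda)$, with $\Lambda\ni y_k\to\bar y$ and $\varepsilon_k\to0$, tends to zero in norm [17]. For closed sets in Asplund spaces, this follows from the normal compactness used in [18].

**5.4. Theorem.** *Let $X$ be asymptotically Asplund, let $Y$ be Asplund, and let $\Phi:X\to Y$ be $w^*$-strictly Lipschitzian at $\bar x$. Put $\bar y:=\Phi(\bar x)$ and $Q:=\{y^*\mid0\in\partial\langle y^*,\Phi\rangle(\bar x)\}$.*

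(i) *If $\Lambda$ is closed around $\bar y\in\Lambda$, is SNC at $\bar y$, and satisfies $N(\bar y;\Lambda)\cap Q=\{0\}$, then*

$$N(\bar x;\Phi^{-1}(\Lambda))\subset\bigcup_{y^*\in N(\bar y;\Lambda)}\partial\langle y^*,\Phi\rangle(\bar x).$$

(ii) *If $\varphi$ is l.s.c. around $\bar y\in\operatorname{dom}\varphi$, its epigraph is SNC at $(\bar y,\varphi(\bar y))$, and $\partial^\infty\varphi(\bar y)\cap Q=\{0\}$, then*

$$\partial(\varphi\circ\Phi)(\bar x)\subset\bigcup_{y^*\in\partial\varphi(\bar y)}\partial\langle y^*,\Phi\rangle(\bar x),\qquad\partial^\infty(\varphi\circ\Phi)(\bar x)\subset\bigcup_{y^*\in\partial^\infty\varphi(\bar y)}\partial\langle y^*,\Phi\rangle(\bar x).$$

*Proof.* In (i) we may assume that $\Lambda$ is closed. Put $\psi:=\operatorname{dist}(\cdot,\Lambda)$ and $S:=\Phi^{-1}(\Lambda)$. We use two facts valid in every Banach space. First, $\lambda\partial\psi(\bar y)\subset N(\bar y;\Lambda)$ for $\lambda>0$ [18, Proposition 2.6]. Second, let $y\notin\Lambda$ and $q\in\tilde\partial_\gamma\psi(y)$ with $\gamma\le1$. Then $\|q\|\ge1-\gamma$, and for each $\eta>0$ there is $y'\in\Lambda$ with $\|y'-y\|\le\psi(y)+\eta$ and $q\in\hat N_{\gamma+\eta}(y';\Lambda)$ [17, Subsection 1.3.3].

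We claim that for some $\kappa>0$,

$$(5.2)\qquad\operatorname{dist}(x,S)\le\kappa\,\psi(\Phi(x))\quad\text{for all }x\text{ near }\bar x.$$

Otherwise there are $z_k\to\bar x$ with $\operatorname{dist}(z_k,S)>k\psi(\Phi(z_k))$. For large $k$, Ekeland's principle gives $x_k$ with $\|x_k-z_k\|\le k\psi(\Phi(z_k))$ and $0\in\tilde\partial_{1/k}(\psi\circ\Phi)(x_k)$. In particular, $x_k\notin S$ and $x_k\to\bar x$.

Repeat the proof of Theorem 5.1 with $f=0$ and $x_k^*=0$, shrinking the balls $U_k$ so that they miss $\Lambda$. Along a subsequence we obtain

$$q_k\in\tilde\partial_{\gamma_k}\psi(y_k),\quad y_k\notin\Lambda,\quad y_k\to\bar y,\quad\gamma_k\to0,\quad q_k\xrightarrow{w^*}y^*\in Q.$$

The second fact gives $y^*\in N(\bar y;\Lambda)$ and, together with the SNC property, $y^*\ne0$. This contradiction proves (5.2).

Now let $x^*\in N(\bar x;S)$ be the weak-star limit of $x_k^*\in\hat N_{\varepsilon_k}(x_k;S)$, where $S\ni x_k\to\bar x$ and $0<\varepsilon_k\to0$. Take $M>\sup_k\|x_k^*\|$. For large $k$ and $x$ near $x_k$, choose $s\in S$ with $\|x-s\|\le2\operatorname{dist}(x,S)$. Then $\|s-x_k\|\le3\|x-x_k\|$ and

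$$\langle x_k^*,x-x_k\rangle\le M\|x-s\|+2\varepsilon_k\|s-x_k\|\le2M\kappa\,\psi(\Phi(x))+6\varepsilon_k\|x-x_k\|.$$

Thus $x^*\in\partial(2M\kappa\,\psi\circ\Phi)(\bar x)$. Theorem 5.1 and the first fact yield (i).

For (ii), apply (i) to $\Lambda=\operatorname{epi}\varphi$ and $\Psi(x,\mu):=(\Phi(x),\mu)$. The space $X\times\mathbf R$ is asymptotically Asplund by Proposition 6.3 below, whose proof uses only Section 2. It remains to observe that $\Psi^{-1}(\operatorname{epi}\varphi)=\operatorname{epi}(\varphi\circ\Phi)$ and

$$\partial\langle(y^*,-\lambda),\Psi\rangle(\bar x,\mu)=\partial\langle y^*,\Phi\rangle(\bar x)\times\{-\lambda\}.\qquad\square$$

**5.5. Remark.** When $X$ is Asplund, Corollary 5.2(i), Corollary 5.3, and Theorem 5.4 are known; see [18, Corollaries 4.3, 6.3, 6.9 and Theorem 8.11] and the SNC versions in [17].

## 6. THE CLASS OF ASYMPTOTICALLY ASPLUND SPACES

It remains to show that the class contains familiar non-Asplund spaces. Recall that $X$ is a *Grothendieck space* if weak-star null sequences in $X^*$ are weakly null. A space $Z$ is *$L$-embedded* if $Z^{**}=Z\oplus Z_s$ for a subspace $Z_s$ such that $\|z+\zeta\|=\|z\|+\|\zeta\|$ for all $z\in Z$ and $\zeta\in Z_s$.

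**6.1. Lemma.** *Let $K$ be an $\varepsilon$-rough subset of $Z:=X^*$. Then the $\sigma(Z^{**},Z^*)$-closure of $K$ contains a point $\xi$ with $\operatorname{dist}(\xi,Z)\ge\varepsilon/5$.*

*Proof.* For finite strings $s$ of zeros and ones, choose inductively nonempty relatively open sets $V_s\subset K$ and unit vectors $x_s\in X$ such that $V_{s0}\cup V_{s1}\subset V_s$ and

$$\langle q_0-q_1,x_s\rangle\ge9\varepsilon/10\quad\forall q_0\in\operatorname{cl}^*V_{s0},\ q_1\in\operatorname{cl}^*V_{s1}.$$

This is possible because $\operatorname{diam}V_s\ge\varepsilon$. Let $E$ be the closed span of the $x_s$, and let $R:X^*\to E^*$ be the restriction operator. Intersecting the sets $\operatorname{cl}^*V_s$ along infinite branches, we find uncountably many points of $R(K)$ at mutual distances at least $9\varepsilon/10$.

Since $E$ is separable, $R(K)$ is weak-star compact and metrizable. Take a countable set $D\subset K$ whose image is weak-star dense in $R(K)$, and suppose that the lemma fails. Given $q\in K$, choose $d_n\in D$ with $Rd_n\xrightarrow{w^*}Rq$. Let $\xi$ be a $\sigma(Z^{**},Z^*)$-cluster point of $\{d_n\}$, and take $z\in Z$ with $\|\xi-z\|<\varepsilon/5$.

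As $\xi$ agrees with $q$ on $E$, we have $\|Rq-Rz\|\le\varepsilon/5$. For each $g\in Z^*$ with $\|g\|\le1$ we also have $g(z)\le\sup_Dg+\varepsilon/5$. By separation, $\operatorname{dist}(z,\operatorname{co}D)\le\varepsilon/5$. Thus every point of $R(K)$ is at distance at most $2\varepsilon/5$ from the norm separable set $R(\operatorname{co}D)$. Since $4\varepsilon/5<9\varepsilon/10$, this contradicts the first paragraph. $\square$

**6.2. Theorem.** *Every Grothendieck space with an $L$-embedded dual is asymptotically Asplund.*

*Proof.* Let $K\subset Z:=X^*$ be $\varepsilon$-rough, let $F\subset Z$ be a finite dimensional subspace, and let $0<\theta<1$. We first find $v\in K-K$ such that

$$(6.1)\qquad\|w+tv\|\ge(1-\theta)\big(\|w\|+\tfrac{2\varepsilon}5|t|\big)\quad\forall w\in F,\ t\in\mathbf R.$$

Take $\xi$ from Lemma 6.1 and write $\xi=z+\zeta$ with $z\in Z$ and $\zeta\in Z_s$. Then $c:=\|\zeta\|\ge\varepsilon/5$. Let $\{q_\alpha\}\subset K$ be a net converging to $\xi$ in $\sigma(Z^{**},Z^*)$, and put

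$$\Sigma:=\{(w,t)\in F\times\mathbf R\mid\|w\|+2c|t|=1\}.$$

The norm of $Z^{**}$ is l.s.c. in this topology. The resulting lower estimates are uniform on $\Sigma$, because $\Sigma$ is norm compact and the expressions below are uniformly Lipschitz in $(w,t)$. Hence some term $q'$ of the net satisfies

$$\|w+t(z-q')\|\ge\|w-t\zeta\|-\theta/2=\|w\|+c|t|-\theta/2\quad\text{on }\Sigma.$$

With $q'$ fixed, some term $q$ satisfies

$$\begin{aligned}\|w+t(q-q')\|&\ge\|w+t(\xi-q')\|-\theta/2\\&=\|w+t(z-q')\|+c|t|-\theta/2\ \ge\ 1-\theta\quad\text{on }\Sigma.\end{aligned}$$

By homogeneity, (6.1) holds for $v:=q-q'$.

Now suppose that $\{K_k\}$ is a weak-star null sequence of $\varepsilon$-rough sets. Choose $v_k\in K_k-K_k$ successively by (6.1), with $F=\operatorname{span}\{v_1,\dots,v_{k-1}\}$ and $\theta=2^{-k-1}$. Since $\prod_k(1-2^{-k-1})\ge1/2$, induction gives

$$\Big\|\sum_{k=1}^nt_kv_k\Big\|\ge\frac\varepsilon5\sum_{k=1}^n|t_k|$$

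for all $n$ and all scalars $t_k$. By Mazur's theorem, $\{v_k\}$ is not weakly null. But it is weak-star null, which contradicts the Grothendieck property. Proposition 2.4 completes the proof. $\square$

Before listing examples, we establish two permanence properties.

**6.3. Proposition.** *Let $E$ be a closed subspace of $X$. If $X$ is asymptotically Asplund, then so is $X/E$. If $E$ and $X/E$ are asymptotically Asplund, then so is $X$.*

*Proof.* The first assertion follows from the identification $(X/E)^*=E^\perp$. For the second, suppose that $\{K_k\}$ is a weak-star null sequence of $\varepsilon$-rough sets in $X^*$. Let $R:X^*\to E^*$ be the restriction operator.

The sets $R(K_k)$ have slices with diameters tending to zero. Shrinking $K_k$ by Lemma 2.3(i), we may assume that $\delta_k:=\operatorname{diam}R(K_k)\to0$. Subtracting from each $K_k$ one of its points, we may also assume that $0\in K_k$. The Hahn–Banach theorem then gives $K_k\subset E^\perp+\delta_kB^*$.

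By compactness and Zorn's lemma, there is a minimal compact set

$$A_k\subset E^\perp\cap(K_k+\delta_kB^*)\quad\text{with}\quad K_k\subset A_k+\delta_kB^*.$$

The sequence $\{A_k\}$ is weak-star null in $(X/E)^*$. So for large $k$ we have $\delta_k<\varepsilon/4$, and some open set $V$ meets $A_k$ in a set of diameter less than $\varepsilon/2$. By minimality, the relatively open set

$$K_k\setminus[(A_k\setminus V)+\delta_kB^*]$$

is nonempty. It lies in $(A_k\cap V)+\delta_kB^*$ and so has diameter less than $\varepsilon$. This is a contradiction. $\square$

**6.4. Corollary.** *Every von Neumann algebra and every Grothendieck space $C(K)$ is asymptotically Asplund. In particular, the scalarization formula of Theorem 4.4(b) holds on $\ell^\infty$, on $L^\infty[0,1]$, and on the algebra $\mathcal B(H)$ of bounded operators on a Hilbert space. It also holds on $\ell^\infty/c_0$, on $\ell^\infty(\ell^2)$, and on $C^{0,\alpha}[0,1]$ for $0<\alpha\le1$.*

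*Proof.* Von Neumann algebras are Grothendieck spaces by Pfitzner's theorem [22]; the commutative case is classical [11]. Preduals of von Neumann algebras and $L^1$-spaces are $L$-embedded [12, Section IV.1]. This covers the duals of $C^*$-algebras and of spaces $C(K)$. Both properties survive the passage from complex to real scalars, so Theorem 6.2 applies.

The remaining examples follow from Proposition 6.3. The space $\ell^\infty(\ell^2)$ is a quotient of the von Neumann algebra $\ell^\infty(\mathcal B(\ell^2))$ under $(T_n)\mapsto(T_ne_1)$. The space $C^{0,\alpha}[0,1]$ is isomorphic to $\ell^\infty$ for $\alpha<1$ [1] and to $L^\infty[0,1]\times\mathbf R$ for $\alpha=1$. $\square$

Finally, we describe two obstructions.

**6.5. Proposition.** *Let $X$ be a non-Asplund space.*

(i) *If every continuous convex function on $X$ has a point of Gâteaux differentiability, then $X$ is not asymptotically Asplund. This applies when $X$ is separable or weakly compactly generated.*

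(ii) *Neither $c_0(X)$ nor $\ell^p(X)$, $1\le p<\infty$, is asymptotically Asplund.*

*Proof.* Take a compact convex set $C\subset X^*$ with $\varepsilon:=\operatorname{dent}C>0$. In case (i), the function $\sigma_C$ violates Theorem 4.4(d) by Remark 4.5(a). Separable and weakly compactly generated spaces have the required differentiability property [23].

For (ii), take an $\varepsilon$-rough subset of $C$ and place it in the $k$-th coordinate of the dual space. As $k$ varies, this gives a weak-star null sequence of $\varepsilon$-rough sets. $\square$

**6.6. Remarks.** (a) Among separable spaces, the scalarization formula therefore characterizes the Asplund property. It fails on $\ell^1$, $L^1[0,1]$, and $C[0,1]$. These spaces embed in $\ell^\infty$, so the class is not closed under subspaces.

(b) The space $\ell^2(\ell^\infty)$ is Grothendieck [11, Section 5.4] but is not asymptotically Asplund. Thus the assumption on the dual cannot be dropped from Theorem 6.2.

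(c) Lemma 6.1 is a version of the known quantitative relation between weakly compact sets and Asplund sets; cf. [8]. The extraction of $\ell^1$-sequences from an $L$-decomposition is a classical device [12, Chapter IV]. Theorem 6.2 is close in spirit to Lotz's results [15], where pointwise convergence of certain operator sequences on $L^\infty$ forces uniform convergence.
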